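\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\pro}[1]{|#1\rangle\langle#1|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\I}{\hat{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bC}{{\boldsymbol{\mathcal{C}}}}
\newcommand{\bi}{{\boldsymbol{i}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Read-out Capacity of a Generalized Quantum Measurement in a Closed System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An imperfect measuring device reports noisy outcomes, and it can also add entropy to the system it measures. We determine how quickly and how completely such a device can read a closed quantum memory. The device is any finite-outcome quantum instrument on one finite-dimensional cell. The observer has perfect unitary control with feedback, but no supply of fresh ancillas. In the limit of a vanishing fraction of blank cells, the optimal rate is given by a single-letter formula: the largest mutual information of one use, over ensembles for which the entropy added does not exceed the information obtained. Above this rate the success probability decays exponentially. We also find the optimal rate for every budget of blank cells, and for read-out that must preserve the data. For unlimited uses we prove a dichotomy. Devices of positive capacity bring the observational entropy of any known state down to its von Neumann entropy, to leading order. Devices of zero capacity lose a fixed fraction of the available information, which we determine exactly.
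\end{abstract}
\maketitle

\section{Introduction}

Observational entropy describes what an observer still does not know about a system after measuring it~\cite{SDA,BSS}. \v{S}afr\'anek and Thingna~\cite{ST} defined it for sequences of generalized measurements. They showed that it cannot grow as measurements are added and cannot fall below the von Neumann entropy. They followed its decrease numerically for a qubit measured repeatedly with a pointer, and they proposed the framework as a way to find the best procedures for reading a quantum memory.

This proposal leads to two questions. Given a measuring device, and the freedom to choose the evolution between its uses, can the observational entropy be brought down to its lower bound? How many uses does it take to read the memory?

The answers are understood when pure ancillas are free. The observer copies the data and measures the copies~\cite{DDS10,LS,BLS}, or uses a block code to obtain a positive rate~\cite{LS}. The relevant figure of merit is then the informational power of the measurement~\cite{DDS11,OCMB,Holevo}. It ignores the post-measurement state, because each ancilla is discarded after use. Work on reducing the number of ancillas~\cite{WY,KO} assumes instead that ideal projective measurements are available.

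A closed memory with an imperfect device has neither resource. Any entropy that the device adds stays in the memory, unless the device itself removes it. Measurement errors and back action must therefore be treated together.

Here we solve this problem for an arbitrary device. Let $I$ be the information that one use provides about an ensemble of input states, and let $G$ be the average entropy that it adds to those states. The optimal read-out rate is
\begin{equation}\label{eq:intro}
C=\max\{\,I:\ G\le I\,\}.
\end{equation}
The constraint has a simple origin. Once part of the memory has been read, its content is known, and feedback can reset it. Each bit that is read thus makes room for one bit of added entropy. We show that this recycling can be done with no loss in rate, and that no use of entanglement or feedback improves on it.

\subsection{Contributions and assumptions}

We assume finite dimensions and finitely many outcomes. Unitary operations are perfect and may depend on earlier outcomes and on classical random numbers. The device is the only source of noise.

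Section~\ref{sec:main} states three theorems. The first gives the optimal rate for every budget of blank cells, with an exponential strong converse. The second shows that, outside a degenerate class of devices that we call flat, no blank cells are needed and only one cell is lost. The third gives, to leading order, the lowest observational entropy reachable with unlimited uses. Section~\ref{sec:app} evaluates the results for indirect measurement schemes, and Sec.~\ref{sec:disc} lists what remains open. Appendix~\ref{app:history} describes the origin of the tools, and Appendix~\ref{app:proofs} contains the proofs.

\section{Repeated use of a generalized measurement: Bounds on extracted information}\label{sec:main}

\subsection{Observational entropy with generalized measurements: Review}

A coarse-graining $\bC=\{\A_\bi\}$ is a finite set of completely positive maps whose sum preserves the trace. For a state $\rho$ in dimension $d$, put $p_\bi=\tr\,\A_\bi(\rho)$ and $V_\bi=\tr\,\A_\bi(\I)$. The observational entropy is~\cite{ST}
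\begin{equation}\label{eq:OE}
S_\bC(\rho)=-\sum_\bi p_\bi\ln\frac{p_\bi}{V_\bi}=\ln d-D(P_\rho\|P_{\I/d}),
\end{equation}
where $P_\rho$ is the distribution of outcomes and $D$ is the relative entropy. It lies between the von Neumann entropy $S(\rho)$ and $\ln d$, and merging outcomes cannot decrease it. We call $\ln d-S_\bC(\rho)$ the extracted information and $\ln d-S(\rho)$ the available information.

\subsection{Read-out protocols in a closed memory}

The memory consists of $n$ cells of dimension $a\ge2$, so $d=a^n$. Each cell has a basis $\ket0,\dots,\ket{a-1}$. A cell in the state $\ket0$ is \emph{blank}. The maximally mixed state of a cell is $\tau=\I/a$.

\begin{definition}[Device]
A device is a coarse-graining $\{\A_i\}$ on one cell, with all $\A_i\ne0$. We assume that at least one POVM element $\Pi_i=\A_i^\dag(\I)$ is not a multiple of $\I$, since otherwise nothing can be learned. The device is \emph{flat} if $\A_i(\I)=q_i\I$ for every $i$ and some numbers $q_i$.
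\end{definition}

A flat device leaves a maximally mixed cell maximally mixed, whichever outcome it reports. A generic device is not flat.

\begin{definition}[Protocol]
A protocol with $N$ uses first draws a classical random number $z$ from a finite set. It then applies the device $N$ times to the first cell. Before, between and after these uses it applies unitaries to the memory, which may depend on $z$ and on the outcomes so far. Its record is $(z,i_1,\dots,i_N)$.
\end{definition}

Every protocol is a coarse-graining labeled by its record. It is the repeated measurement scheme of Ref.~\cite{ST}, with the intermediate evolution under the observer's control. Swaps allow the device to act on any cell.

For a state $\sigma$ of one cell, write $p_i(\sigma)=\tr\,\A_i(\sigma)$ and $\omega_i(\sigma)=\A_i(\sigma)/p_i(\sigma)$. The entropy added by one use is
\begin{equation}
G(\sigma)=\sum_ip_i(\sigma)S(\omega_i(\sigma))-S(\sigma).
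\end{equation}
This is the negative of Groenewold's information gain~\cite{Groenewold}, and it can have either sign. Note that $G(\tau)\le0$, with equality exactly for flat devices.

\begin{definition}[Read-out capacity]
For a finite ensemble $\E=\{\lambda_u,\sigma_u\}$ of states of one cell, let $\bar p=\sum_u\lambda_up(\sigma_u)$ and
\begin{equation}
I(\E)=\sum_u\lambda_uD(p(\sigma_u)\|\bar p),\qquad G(\E)=\sum_u\lambda_uG(\sigma_u).
\end{equation}
For $s\ge0$ define
\begin{equation}
\Gamma(s)=\max\{I(\E):G(\E)\le s\},\qquad C=\max\{I(\E):G(\E)\le I(\E)\}.
\end{equation}
We call $C$ the read-out capacity. The unconstrained maximum $W=\max_\E I(\E)$ is the informational power.
\end{definition}

For a device with $M$ outcomes, ensembles of $M+2$ states suffice. The function $\Gamma$ is continuous, concave and nondecreasing. It satisfies
\begin{equation}\label{eq:fixed}
\Gamma(s)\ge\min\{s,C\}\ \text{ for all }s\ge0,\qquad \Gamma(s)<s\ \text{ for }s>C,
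\end{equation}
so $C$ is its largest fixed point (Lemma~\ref{lem:dual}).

\subsection{Main results: Speed and completeness of read-out}

Suppose that $k$ data cells hold an unknown basis state $\ket x$, and that the observer estimates $x$ from the record. A \emph{destructive} read-out succeeds if the estimate is correct. A \emph{nondestructive} read-out succeeds if, in addition, an ideal measurement at the end would still find $\ket x$ in the data cells.

\begin{theorem}[Optimal rate]\label{thm:rate}
Fix any device. Let the memory consist of $k$ data cells, $\ell$ blank cells, and any number of maximally mixed cells. Let $N\to\infty$ with
\[
\frac{k\ln a}{N}\to r>0,\qquad \frac{\ell\ln a}{N}\to b\ge0.
\]
Put $s=r+b$ for destructive read-out and $s=b$ for nondestructive read-out.
\begin{enumerate}
\item[(a)] If $b>0$ and $r<\Gamma(s)$, there are protocols with at most $N$ uses that fail with probability $O(N^{-2})$, uniformly in $x$.
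\item[(b)] If $r>\Gamma(s)$, there is $c>0$ such that, for large $N$, every protocol with at most $N$ uses succeeds on uniformly random $x$ with probability at most $e^{-cN}$.
\end{enumerate}
\end{theorem}

By Eq.~\eqref{eq:fixed}, the optimal destructive rate tends to $C$ as $b\to0$. The optimal nondestructive rate tends to $\Gamma(0)$. For large $b$ both equal $W$, the rate with free ancillas.

We turn to a memory that is completely filled. Let $S_{\rm diag}(\rho)$ be the Shannon entropy of the diagonal of $\rho$, which is the observational entropy of an ideal measurement of all cells.

\begin{theorem}[Reading a full memory]\label{thm:full}\leavevmode
\begin{enumerate}
\item[(a)] If the device is not flat, then $C>0$. For each $0<R<C$ and large $n$, there is a protocol $\bC$ with at most $n\ln a/R$ uses that identifies the content of cells $2,\dots,n$ with error probability $O(n^{-2})$. It satisfies, uniformly in the state $\rho$,
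\begin{equation}\label{eq:fulla}
S_\bC(\rho)\le S_{\rm diag}(\rho)+\ln a+O(1/n).
\end{equation}
\item[(b)] For any device, any $R>C$ and any $n$, every protocol with at most $n\ln a/R$ uses satisfies
\begin{equation}\label{eq:fullb}
\frac1d\sum_xS_\bC(\pro x)\ge\Big(1-\frac{\Gamma(R)}R\Big)\,n\ln a ,
\end{equation}
and the factor in parentheses is positive.
\end{enumerate}
\end{theorem}

A device that is not flat therefore has a sharp threshold at $n\ln a/C$ uses. Just above it, one protocol brings every diagonal state within about $\ln a$ of its von Neumann entropy. Just below it, every protocol leaves some diagonal state with an extensive excess. An initial unitary transfers the statement to any other basis. The same number of uses suffices for any measurement.

\begin{corollary}[Arbitrary measurements]\label{cor:povm}
Let the device not be flat, let $0<R<C$, and let $k$ be large. Any finite POVM on $k$ cells can be simulated with at most $k\ln a/R$ uses and $O(\ln k)$ spare cells in an arbitrary state. The outcome distribution is correct to within $O(1/k)$ in total variation, uniformly in the POVM and the input.
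\end{corollary}

Finally, we remove the limit on the number of uses and let the protocol depend on the state. Define $S^*(\rho)=\inf_\bC S_\bC(\rho)$, where the infimum runs over all protocols. For a flat device define
\begin{equation}\label{eq:eta}
\eta=\sup_{\sigma:\,G(\sigma)>0}\frac{D(p(\sigma)\|q)}{G(\sigma)},\qquad \T=\sum_i\frac1{q_i}\A_i^\dag\circ\A_i .
\end{equation}

\begin{theorem}[Lowest reachable entropy]\label{thm:limit}\leavevmode
\begin{enumerate}
\item[(a)] If the device is not flat, then for all $n$ and $\rho$,
\begin{equation}
S^*(\rho)\le S(\rho)+\min\{1,a\|\rho\|_\infty\}\ln a .
\end{equation}
This holds even without feedback.
\item[(b)] If the device is flat, then $0<\eta\le1$. For each $0<\eta'<\eta$ there is a constant $c$ such that, for all $n$ and $\rho$,
\begin{equation}\label{eq:fraction}
\eta'\,[\ln d-S(\rho)]-c\ \le\ \ln d-S^*(\rho)\ \le\ \eta\,[\ln d-S(\rho)].
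\end{equation}
\item[(c)] For a flat device the following are equivalent: $\eta<1$; $C=0$; every state $\sigma$ with $\T(\sigma)=\sigma$ has $p(\sigma)=q$.
\end{enumerate}
\end{theorem}

Devices thus fall into two classes. If $C>0$, the extracted fraction of the available information tends to one as that information grows. If $C=0$, a fraction $1-\eta$ is out of reach, however long the observer measures. Deciding between the two cases takes only linear algebra on one cell.

\section{Application to indirect measurement schemes}\label{sec:app}

\subsection{Probe with a sharp read-out}

Let the cell interact unitarily with a probe in a state $\gamma$, and let the probe then be measured in an orthonormal basis. A projective measurement does not increase entropy on average~\cite{Lindblad}. Applied to the cell and the probe together, this gives $G(\sigma)\le S(\gamma)$. Hence
\begin{equation}
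S(\gamma)\le W\quad\Longrightarrow\quad C=W .
\end{equation}
Back action costs nothing in rate as long as the probe carries no more entropy than the informational power of the scheme. For a pure probe, nondestructive read-out also reaches the rate $W$.

\subsection{Von Neumann measurement scheme}

Take the Gaussian pointer of Ref.~\cite{ST}, with its position recorded in finitely many bins. The outcome probabilities depend only on the populations of the eigenstates of the measured observable, so $W$ is attained on these eigenstates. They are left unchanged and have $G=0$. Therefore $C=\Gamma(0)=W$.

The device is not flat, because $\A_i(\I)=\Pi_i$. For a qubit with bins symmetric about the midpoint of the two pointer positions,
\begin{equation}
C=\ln2-S^{\rm sm},
\end{equation}
where $S^{\rm sm}$ is the observational entropy of an eigenstate after a single measurement. With suitable control, the information gained in the first measurement can be gained again in each later one, on average, until the memory has been read.

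\subsection{Thermal probe with a noisy read-out}

Let a qubit cell be swapped with a probe in the state $\gamma=\mathrm{diag}(1-f,f)$, where $0\le f\le1/2$. The probe is then read with error probability $0<\epsilon<1/2$. Thus
\[
\A_i(\sigma)=\tr[\Pi_i\sigma]\,\gamma,\qquad \Pi_0=\mathrm{diag}(1-\epsilon,\epsilon),\qquad \Pi_1=\I-\Pi_0 .
\]
Let $h$ be the binary entropy. The observational entropy of one use does not depend on $f$, and neither does $W=\ln2-h(\epsilon)$. The capacity does.

Here $G(\sigma)=h(f)-S(\sigma)$. Dephasing $\sigma$ preserves $p(\sigma)$ and does not increase $G$, so diagonal inputs suffice. The convexity lemma of Wyner and Ziv~\cite{WZ} states that $h(\epsilon+(1-2\epsilon)t)$ is a convex function of $h(t)$. It shows that two equally likely states with populations $t$ and $1-t$ are optimal, which gives
\begin{equation}
\Gamma(s)=\ln2-h\big(\epsilon+(1-2\epsilon)t\big),\qquad h(t)=\max\{h(f)-s,0\},\quad 0\le t\le\tfrac12 .
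\end{equation}
There are three regimes.
\begin{enumerate}
\item If $h(\epsilon)+h(f)\le\ln2$, then $C=W$.
\item If $h(\epsilon)+h(f)>\ln2$ and $f<1/2$, then $0<C<W$. All cells but one can still be read. For $\epsilon=f=0.2$, the capacity is about $0.14$ bits per use, compared with $W\approx0.28$ bits.
\item If $f=1/2$, the device is flat. The series $\ln2-h(\frac{1-y}2)=\sum_{j\ge1}y^{2j}/[2j(2j-1)]$ gives $\eta=(1-2\epsilon)^2$, and so $C=0$.
\end{enumerate}
With probes at infinite temperature, a $5\%$ detection error makes at least $19\%$ of the available information inaccessible. At any finite temperature, unlimited uses reduce the loss to at most one bit, whatever the size of the memory.

\section{Discussion, Conclusion, and Future Directions}\label{sec:disc}

The optimal rates at which a generalized measurement reads a closed memory are governed by one function $\Gamma$, computed from a single use on a single cell. It combines the information in the outcome with the entropy left behind. The theorems give Groenewold's quantity an exact meaning for both of its signs: it measures the blank memory that a use consumes or produces. The protocols of Theorems~\ref{thm:rate} and~\ref{thm:full} need only unitaries that act on logarithmically many cells at a time.

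Several questions remain open. Our optimal protocols use feedback, and we do not know the optimal rate without it. For flat devices with $C>0$, the rate $C$ is established only with an arbitrarily small positive fraction of blank cells. Below the threshold, Eq.~\eqref{eq:fullb} bounds the remaining entropy, but we do not claim that the bound is tight. Theorem~\ref{thm:limit} does not determine how many uses are needed for one known state, which can be far fewer than for a whole basis. Finally, a probe that keeps its state between interactions, as in the repeated contacts scheme of Ref.~\cite{ST}, is a device with internal memory and lies outside our model.

\appendix

\section{Historical overview}\label{app:history}

Groenewold introduced $-G$ as a measure of information gain~\cite{Groenewold}. Lindblad proved that it is nonnegative for projective measurements~\cite{Lindblad}, and Ozawa characterized the instruments for which this remains true~\cite{Ozawa}. It also bounds the work obtainable by feedback~\cite{SU,Jacobs}.

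Concentrating entropy in part of a register is the idea behind algorithmic cooling~\cite{SV} and purity distillation~\cite{HHO}. Ben-Or, Gottesman and Hassidim showed that nonunital noise can replace fresh ancillas in a computation~\cite{BGH}. Our distinction between flat and other devices is a counterpart for measurements. Entropy differences also determine the thermodynamic capacity of a channel~\cite{FBB}.

The function $\Gamma$ is a capacity--cost function in the sense of classical information theory~\cite{CK}, and $\eta$ has the form of Verd\'u's capacity per unit cost~\cite{Verdu}. Here the cost is not imposed; it follows from the memory being closed. Our strong converse follows Arimoto's use of R\'enyi quantities~\cite{Arimoto}, with a second order to track the entropy of the memory. Lemma~\ref{lem:norm} is a known consequence of Epstein's theorem; compare Refs.~\cite{CL,DJKR}. Inequality~\eqref{eq:recover} adapts an argument of Buscemi, Das and Wilde~\cite{BDW}. Corollary~\ref{cor:povm} uses Winter's method of measurement compression~\cite{Winter}.

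\section{Proofs of Theorems}\label{app:proofs}

We often use the following fact. For distributions $P_u$ with weights $\lambda_u$, the average $\sum_u\lambda_uD(P_u\|Q)$ equals the mutual information plus $D(\sum_u\lambda_uP_u\|Q)$.

\subsection{Properties of the function $\Gamma$}

For $\theta\ge0$ and a strictly positive distribution $q$ on the outcomes, define
\begin{equation}
F_\theta(q)=\max_\sigma\big[D(p(\sigma)\|q)-\theta G(\sigma)\big].
\end{equation}
The choice $\sigma=\tau$ shows that $F_\theta(q)\ge0$.

\begin{lemma}\label{lem:dual}
The maxima defining $\Gamma$ and $C$ are attained with at most $M+2$ states. The function $\Gamma$ is continuous, concave and nondecreasing on $[0,\infty)$, and it satisfies Eq.~\eqref{eq:fixed}. For each $s>0$ there are $\theta\ge0$ and a strictly positive $q$ with
\begin{equation}\label{eq:dual}
F_\theta(q)+\theta s\le\Gamma(s).
\end{equation}
\end{lemma}

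\begin{proof}
Let $H$ be the Shannon entropy. Both $I(\E)$ and $G(\E)$ are continuous functions of the ensemble average of $(p(\sigma),H(p(\sigma)),G(\sigma))$. These averages form the convex hull of a compact set in an affine space of dimension $M+1$. Compactness and Carath\'eodory's theorem give attainment, the bound $M+2$, and right continuity of $\Gamma$.

When ensembles are mixed, $G$ is affine and $I$ is concave. So $\Gamma$ is concave and nondecreasing on $[\min_\sigma G(\sigma),\infty)$, an interval that contains $0$. Continuity follows. Since $\Gamma(0)\ge0$ and $\Gamma(C)\ge C$, the first part of Eq.~\eqref{eq:fixed} holds. If $\Gamma(s)\ge s$, some ensemble has $G\le s\le I$, so $s\le C$. This proves the second part.

For $s>0$, let $\theta\ge0$ be the slope of a supporting line of $\Gamma$ at $s$. Every ensemble satisfies
\[
I-\theta G\le J:=\Gamma(s)-\theta s,
\]
with equality for an ensemble $\E$ that attains $\Gamma(s)$. Let $q$ be the average outcome distribution of $\E$. Add any state $\sigma$ to $\E$ with weight $t$, and put $q^{(t)}=(1-t)q+tp(\sigma)$. The bound for the new ensemble gives
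\[
J\ge(1-t)J+t\big[D(p(\sigma)\|q^{(t)})-\theta G(\sigma)\big].
\]
Letting $t\to0$ yields $D(p(\sigma)\|q)-\theta G(\sigma)\le J$. Since $p(\tau)$ is strictly positive, so is $q$.
\end{proof}

\subsection{A bound for every protocol}

Let $\|\cdot\|_\alpha$ be the Schatten norm. For a state, $\ln\|\rho\|_\alpha=-(1-1/\alpha)S_\alpha(\rho)$, where $S_\alpha$ is the R\'enyi entropy and $S_1=S$. Epstein's theorem~\cite{Epstein,CL} states that, for $\alpha\ge1$ and any matrix $B$, the function $Z\mapsto\tr[(BZ^{1/\alpha}B^\dag)^\alpha]$ is concave on positive semidefinite matrices. It lets us replace the whole memory by one cell.

\begin{lemma}\label{lem:norm}
Let $X\ge0$ act on one cell and a second system $E$. For $\alpha\ge1$ put $Y=(\tr_EX^\alpha)^{1/\alpha}$. Then $\|Y\|_\alpha=\|X\|_\alpha$, and $\|(\A_i\otimes\id)(X)\|_\alpha\le\|\A_i(Y)\|_\alpha$ for every $i$.
\end{lemma}

\begin{proof}
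The equality is immediate. Let $B$ be the row of Kraus operators of $\Psi=\A_i\otimes\id$. Then $\Psi(Z^{1/\alpha})=B(\I\otimes Z)^{1/\alpha}B^\dag$, so $\phi(Z)=\tr[\Psi(Z^{1/\alpha})^\alpha]$ is concave. It is also invariant under unitaries on $E$. Averaging over these unitaries gives
\[
\phi(X^\alpha)\le\phi\big(Y^\alpha\otimes\I/\dim E\big)=\tr[\A_i(Y)^\alpha].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:converse}
Fix $\theta\ge0$, a strictly positive $q$, and $\delta>0$. For $\beta>1$ close to $1$, define $\alpha\ge1$ by
\begin{equation}\label{eq:alphabeta}
1-1/\alpha=\theta(1-1/\beta).
\end{equation}
Consider a protocol with at most $N$ uses and a fixed value of $z$. Let $\rho_\bi$ be the unnormalized final state for the outcomes $\bi$, and put $Q_\bi=\prod_tq_{i_t}$. For all $\beta$ sufficiently close to $1$, depending only on the device, $\theta$, $q$ and $\delta$,
\begin{equation}\label{eq:renyi}
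\sum_\bi Q_\bi^{1-\beta}\|\rho_\bi\|_\alpha^\beta\le e^{(\beta-1)N(F_\theta(q)+\delta)}\|\rho\|_\alpha^\beta .
\end{equation}
Consequently,
\begin{equation}\label{eq:KL}
D(P_\rho\|Q)\le\theta\,[\ln d-S(\rho)]+NF_\theta(q).
\end{equation}
Equation~\eqref{eq:KL} also holds for random $z$, with $Q$ multiplied by the distribution of $z$.
\end{lemma}

\begin{proof}
For a state $\sigma$ of one cell, Eq.~\eqref{eq:alphabeta} gives
\[
\sum_iq_i^{1-\beta}\frac{\|\A_i(\sigma)\|_\alpha^\beta}{\|\sigma\|_\alpha^\beta}=\sum_{i:\,p_i>0}p_i\,e^{(\beta-1)y_i},
\qquad y_i=\ln\frac{p_i}{q_i}-\theta S_\alpha(\omega_i)+\theta S_\alpha(\sigma).
\]
Uniformly in $\sigma$ and $\alpha$, the $y_i$ are bounded above and $\sum_ip_iy_i^2$ is bounded. Since $e^y\le1+y+y^2$ for $y\le1$, the sum is at most
\[
1+(\beta-1)\sum_ip_iy_i+O((\beta-1)^2).
\]
As $\beta\to1$, $S_\alpha\to S$ uniformly on the states of one cell, by Dini's theorem. So $\sum_ip_iy_i\to D(p(\sigma)\|q)-\theta G(\sigma)$ uniformly. For $\beta$ close to $1$, the sum is therefore at most $e^{(\beta-1)(F_\theta(q)+\delta)}$ for all $\sigma$.

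By homogeneity and Lemma~\ref{lem:norm}, the same bound holds when $\sigma$ is replaced by any nonzero positive operator on the memory. Unitaries preserve the norms, even when they depend on earlier outcomes. Induction on the number of uses proves Eq.~\eqref{eq:renyi}. Fewer than $N$ uses are covered because $F_\theta(q)\ge0$.

Now insert $\tr\rho_\bi\le d^{1-1/\alpha}\|\rho_\bi\|_\alpha$. By Jensen's inequality,
\[
D(P_\rho\|Q)\le\frac1{\beta-1}\ln\sum_\bi Q_\bi^{1-\beta}(\tr\rho_\bi)^\beta\le\theta[\ln d-S_\alpha(\rho)]+N(F_\theta(q)+\delta).
\]
Let $\beta\to1$ and then $\delta\to0$. Averaging over $z$ gives the last statement.
\end{proof}

\subsection{Two read-out procedures}

The first procedure is slow but needs no blank cells. It uses the correlation between two successive outcomes.

\begin{lemma}\label{lem:slow}
Let the device not be flat. A cell in an unknown basis state can be identified with error probability at most $\varepsilon<1/2$, in $O(\ln(1/\varepsilon))$ uses and without being changed. This needs one other cell, in an arbitrary state, and no feedback.
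\end{lemma}

\begin{proof}
Choose $i$ and $j$ such that neither $\A_i(\tau)$ nor $\Pi_j$ is a multiple of $\I$. Aligning their eigenbases in the same order and in the opposite order gives unitaries $U_1$ and $U_0$ for which the two numbers
\[
t_v=\tr[\Pi_jU_v\A_i(\tau)U_v^\dag],\qquad v=0,1,
\]
are different.

To test whether the cell holds the value $y$, make the other cell maximally mixed by a random unitary, and use the device on it. Next apply $U_1$ to it if the tested cell holds $y$, and $U_0$ otherwise; this is a controlled unitary. Then use the device on it again. The pair $(i,j)$ occurs with probability $t_1$ or $t_0$, according to the answer. Repetitions are independent. Hoeffding's inequality and a union bound over the $a$ values of $y$ finish the proof.
\end{proof}

The second procedure attains the optimal rate.

\begin{lemma}\label{lem:fast}
Fix an ensemble $\E$ and numbers $0<R<I(\E)$ and $G'>\max\{G(\E),0\}$. For large $k$, one can read $k$ data cells with failure probability at most $k^{-2}$, in $k\ln a/R+O(\ln k)$ uses or fewer. It suffices to have
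\[
k\max\{G'/R-1,0\}+O(\ln k)\qquad\text{or}\qquad kG'/R+O(\ln k)
\]
blank cells, for destructive or nondestructive read-out respectively.
\end{lemma}

\begin{proof}
Put $S_{\rm in}=\sum_u\lambda_uS(\sigma_u)$ and $S_{\rm out}=S_{\rm in}+G(\E)$. Choose $\delta>0$ with $\max\{G(\E),0\}+3\delta<G'$. For a large block length $m$ define
\[
k_1=\Big\lceil\frac{mR}{\ln a}\Big\rceil,\qquad
g=\max\Big\{0,\Big\lfloor\frac{m(S_{\rm in}-\delta)}{\ln a}\Big\rfloor\Big\},\qquad
g'=\min\Big\{m,\Big\lceil\frac{m(\max\{S_{\rm in},S_{\rm out}\}+\delta)}{\ln a}\Big\rceil\Big\}.
\]
Then $0\le g\le g'\le m$, and for large $m$,
\begin{equation}\label{eq:waste}
g'-g\le mG'/\ln a\le k_1G'/R .
\end{equation}
Write $\mu_g=\tau^{\otimes g}\otimes\pro0^{\otimes(m-g)}$. Below, $c>0$ is a small constant independent of $m$.

We apply the coding theorem for constant-composition codes~\cite{CK} to the classical channel $u\mapsto p(\sigma_u)$. Since $R<I(\E)$, it provides $a^{k_1}$ codewords $u_1(y)\dots u_m(y)$ with maximal decoding error at most $e^{-cm}$. The codewords have a common type that tends to $\lambda$.

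One round reads $k_1$ data cells holding $y$, using $m$ working cells in the state $\mu_g$. It has four steps.

\emph{1. Prepare the codeword.} Let $\Sigma_y=\bigotimes_t\sigma_{u_t(y)}$. Draw one of its product eigenvectors with probability equal to its eigenvalue. Minus the logarithm of that eigenvalue is a sum of $m$ independent bounded variables, with mean $m(S_{\rm in}+o(1))$. By Hoeffding's inequality, the eigenvalues above $e^{-m(S_{\rm in}-\delta/2)}$ have total weight at most $e^{-cm}$.

Remove these eigenvalues and renormalize. For large $m$, the resulting state has all eigenvalues at most $a^{-g}$, so it is majorized by $\mu_g$. By Uhlmann's theorem~\cite{NC}, it is a finite mixture of unitary conjugates of $\mu_g$. Draw the corresponding random unitary $U_y$ for each $y$, and apply $\sum_y\pro y\otimes U_y$. The working cells are now within trace distance $e^{-cm}$ of $\Sigma_y$.

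\emph{2. Measure.} Use the device on each working cell and decode the outcomes $\bi$. On input $\Sigma_y$, the result is wrong with probability at most $e^{-cm}$. The working cells are left in the state $\Omega_{y,\bi}=\bigotimes_t\omega_{i_t}(\sigma_{u_t(y)})$.

\emph{3. Compress.} Draw $\bi$, and then a product eigenvector of $\Omega_{y,\bi}$. Minus the logarithm of its eigenvalue is again a sum of independent bounded variables, now with mean $m(S_{\rm out}+o(1))$. On average over $\bi$, the eigenvalues below $e^{-m(S_{\rm out}+\delta)}$ thus have total weight at most $e^{-cm}$.

There are at most $a^{g'}$ other eigenvectors. Rotate them into the support of $\mu_{g'}$ by a unitary controlled on $y$ and chosen according to $\bi$. Then randomize the first $g'$ working cells. On average, the result is within trace distance $e^{-cm}$ of $\mu_{g'}$.

\emph{4. Reset.} For destructive read-out, subtract the decoded value from the data cells, which makes them blank. For nondestructive read-out, omit this step.

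The random numbers in each step are fresh and are never consulted again, so we may average over them. Up to trace distance $3e^{-cm}$, a round decodes $y$ correctly and turns $g'-g$ blank cells into maximally mixed ones. In the destructive case it also produces $k_1$ blank cells. The next round reuses $g$ of the mixed cells.

To begin, pad the data to a multiple of $k_1$ cells with blanks, and randomize $g$ further blanks. Suppose that $\ell$ blanks were available. After $j$ destructive rounds at least
\[
\ell-k_1-g-j(g'-g)+jk_1
\]
remain. In the nondestructive case the last term is absent. Another round needs $m-g$ blanks, and is required only while $j<k/k_1$. By Eq.~\eqref{eq:waste}, the stated numbers of blanks suffice, with the $O(\ln k)$ term equal to $m+k_1$.

The number of uses is $m\lceil k/k_1\rceil\le k\ln a/R+m$. The errors add up to at most $3ke^{-cm}$. This is at most $k^{-2}$ when $m$ is a sufficiently large multiple of $\ln k$.
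\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
(a) Take an ensemble that attains $\Gamma(s)$. Choose $R$ with $r<R<\Gamma(s)$, and then $G'>s$ with $G'/R<s/r$. Lemma~\ref{lem:fast} needs at most $(r/R+o(1))N$ uses. We have $\ell/k\to b/r>0$. In the destructive case $G'/R-1<b/r$, and in the nondestructive case $G'/R<b/r$. So there are enough blank cells.

(b) Choose $s'>s$ with $\Gamma(s')<r$. Lemma~\ref{lem:dual} at $s'$ gives $\theta$ and $q$ for which, with a small $\delta>0$,
\begin{equation}\label{eq:margin}
\theta s+F_\theta(q)+\delta<r .
\end{equation}
Fix $\beta$ and $\alpha$ as in Lemma~\ref{lem:converse}. It is enough to treat a fixed value of $z$.

Let $V$ be the total dimension of the maximally mixed cells. The initial state $\rho^x$ has $\|\rho^x\|_\alpha=V^{-(1-1/\alpha)}$. Let $\Lambda_x$ be the set of records decoded as $x$. The probability of success is
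\[
p_{\rm s}(x)=\sum_{\bi\in\Lambda_x}\tr[\hat P_x\rho^x_\bi].
\]
Here $\hat P_x=\I$ in the destructive case, and $\hat P_x$ projects the data cells onto $\ket x$ in the nondestructive case. Its rank is $LV$, with $L=a^{k+\ell}$ or $L=a^\ell$ respectively. In both cases $\ln L/N\to s$.

Two applications of H\"older's inequality, followed by Eqs.~\eqref{eq:renyi} and~\eqref{eq:alphabeta}, give
\begin{align*}
p_{\rm s}(x)&\le(LV)^{1-1/\alpha}\,Q(\Lambda_x)^{1-1/\beta}\Big(\sum_\bi Q_\bi^{1-\beta}\|\rho^x_\bi\|_\alpha^\beta\Big)^{1/\beta}\\
&\le\Big[Q(\Lambda_x)\,L^\theta e^{N(F_\theta(q)+\delta)}\Big]^{1-1/\beta}.
\end{align*}
The sets $\Lambda_x$ are disjoint. By concavity, the average over $x$ is at most
\[
\Big[a^{-k}L^\theta e^{N(F_\theta(q)+\delta)}\Big]^{1-1/\beta},
\]
which decays exponentially by Eq.~\eqref{eq:margin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

\begin{proof}
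(a) Since the device is not flat, $G(\tau)<0$. Mix an ensemble that has $I>0$, with a small weight, into the single state $\tau$. The result has $G<0<I$, so $C>0$.

Fix $R<R_1<C$. Mix an ensemble that attains $C$, with weight $t$, with the state $\tau$. The result has
\[
I\ge tC,\qquad G\le tC+(1-t)G(\tau).
\]
For $t$ slightly larger than $R_1/C$, this gives $G<R_1<I$. Lemma~\ref{lem:fast}, with rate $R_1$ and $G'=R_1$, then needs only $O(\ln n)$ blank cells.

The protocol runs as follows.
\begin{enumerate}
\item Randomize cell 1. Dephase the other cells with random diagonal unitaries, and add a uniformly random string to their content, modulo $a$.
\item Read $O(\ln n)$ of these cells by Lemma~\ref{lem:slow}, using cell 1 and $\varepsilon=n^{-3}$. Reset them to $\ket0$.
\item Use these blanks to read the remaining cells by Lemma~\ref{lem:fast}. Subtract the random string from the result.
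\end{enumerate}
This gives an estimate $X'$ of the initial content $X$ of cells $2,\dots,n$, with error probability $O(n^{-2})$. The number of uses is at most $n\ln a/R_1+O(\ln^2n)$, which is below $n\ln a/R$ for large $n$.

Because of the random string, $X'$ is exactly uniform when the input is $\I/d$. Each value of $X'$ therefore has volume $a$. Merging records with equal $X'$ and using Fano's inequality, we obtain
\[
S_\bC(\rho)\le H(X')+\ln a\le H(X)+\ln a+O(1/n).
\]
Finally, $H(X)\le S_{\rm diag}(\rho)$.

(b) The distribution $P_{\I/d}$ is the average of the distributions $P_{\pro x}$. By Eq.~\eqref{eq:OE}, the left side of Eq.~\eqref{eq:fullb} is thus $\ln d$ minus the mutual information between a uniform $x$ and the record. Take $\theta$ and $q$ from Lemma~\ref{lem:dual} at $s=R$. By Eq.~\eqref{eq:KL}, this mutual information is at most
\[
\frac1d\sum_xD(P_{\pro x}\|Q)\le\theta\ln d+\frac{\ln d}RF_\theta(q)\le\frac{\Gamma(R)}R\ln d .
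\]
Equation~\eqref{eq:fixed} gives $\Gamma(R)<R$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:povm}}

\begin{proof}
Put $K=a^k$. Refine the POVM into rank-one elements $V_y\pro{\psi_y}$. Draw $L=k^4K$ independent labels $y_j$ with probabilities $V_y/K$, and let
\[
Z=k^{-4}\sum_j\pro{\psi_{y_j}}.
\]
The mean of $Z$ is $\I$, and $\|Z\|_\infty\le K$. By the matrix Chernoff bound~\cite{Tropp}, $Z\le(1+1/k)\I$ except with probability at most $Ke^{-k^2/3}$.

When this inequality holds, the operators $k^{-4}(1+1/k)^{-1}\pro{\psi_{y_j}}$ can be completed to a POVM by at most $K$ further rank-one elements. Outcome $j$ is reported as $y_j$, and the report is arbitrary in all other cases. The probability of reporting $y$ through one of the sampled elements is at most the target probability of $y$. These probabilities sum to at least
\[
\frac{1-K^2e^{-k^2/3}}{1+1/k}=1-O(1/k).
\]
So the reported distribution is within $O(1/k)$ of the target.

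The new POVM has at most $L+K$ rank-one elements. It is therefore an isometry into $k+O(\ln k)$ cells, followed by a measurement in the standard basis. Set one spare cell aside. Dephase the others, read them by Lemma~\ref{lem:slow}, and reset them. Apply the isometry, and then read the result by Theorem~\ref{thm:full}(a), at a rate between $R$ and $C$. The cell that was set aside serves as cell 1.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
(a) Sort the eigenvalues of $\rho$ in decreasing order and divide them into consecutive groups of $a$. Rotate the eigenvectors to basis states so that cells $2,\dots,n$ label the group. Read these cells by Lemma~\ref{lem:slow}. As the error tends to zero, the observational entropy of the estimate tends to
\[
S(\rho)+\sum_jw_jD(\nu_j\|\mathrm{uniform}).
\]
Here $w_j$ is the weight of group $j$ and $\nu_j$ is the normalized distribution within it.

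Subtract the smallest eigenvalue of group $j$ from each of its members, and let $e_j$ be the remaining weight. By convexity, the $j$th term is at most $e_j\ln a$. Clearly $\sum_je_j\le1$. Also, $e_j$ is at most $a$ times the spread of the eigenvalues in group $j$, and these spreads sum to at most $\|\rho\|_\infty$. This proves (a).

For the remaining parts the device is flat, and $q=p(\tau)$ is the distribution in its definition. The map $\T$ is completely positive, self-adjoint and unital, so it is a channel. Define
\[
\Delta(\sigma)=G(\sigma)-D(p(\sigma)\|q).
\]
For $\sigma>0$ put $B_i=\A_i(\sigma)/q_i>0$. Direct substitution gives
\[
\Delta(\sigma)=\tr[\sigma\ln\sigma]-\tr\Big[\sigma\sum_i\A_i^\dag(\ln B_i)\Big].
\]
Since $\sum_i\A_i^\dag(\I)=\I$, the operator Jensen inequality gives $\sum_i\A_i^\dag(\ln B_i)\le\ln\T(\sigma)$. Hence $\Delta(\sigma)\ge D(\sigma\|\T(\sigma))$. By Pinsker's inequality and continuity, every state satisfies
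\begin{equation}\label{eq:recover}
\Delta(\sigma)\ge\tfrac12\|\sigma-\T(\sigma)\|_1^2 .
\end{equation}
In particular $G(\sigma)\ge D(p(\sigma)\|q)$, and the right side is positive for some $\sigma$. So $0<\eta\le1$, and $D(p(\sigma)\|q)\le\eta G(\sigma)$ for all $\sigma$.

(b) On input $\I/d$, the memory stays maximally mixed after every outcome. Thus $P_{\I/d}=Q$ for every protocol. Since $F_\eta(q)=0$, Eq.~\eqref{eq:KL} is the upper bound in Eq.~\eqref{eq:fraction}.

For the lower bound we first treat one pure block. Choose $\eta''$ with $\eta'<\eta''<\eta$, and a state $\sigma$ with $D(p(\sigma)\|q)>\eta''G(\sigma)>0$. The ensemble with weight $t$ on $\sigma$ and $1-t$ on $\tau$ has
\[
G=tG(\sigma),\qquad I\ge t\big[D(p(\sigma)\|q)-o(1)\big]\quad\text{as }t\to0 .
\]
So $\Gamma(s)>\eta''s$ for some $s>0$. Apply Theorem~\ref{thm:rate}(a) with $r=\eta''s$ and $b=s-r$. It reads $k$ data cells in a memory of $m=k+\ell$ cells, with $k/m\to\eta''$.

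By Fano's inequality, the mutual information between the data and the record is $(1-o(1))k\ln a$. For some fixed large $m$, one of the pure initial states $\psi$ therefore satisfies
\begin{equation}\label{eq:block}
D(P_\psi\|P_{\tau^{\otimes m}})\ge\eta'm\ln a+\ln2 .
\end{equation}
After an initial unitary, we may take $\psi$ to be the state of $m$ blank cells.

Now let $\rho$ be arbitrary. Rotate its eigenvectors, in order of decreasing eigenvalue, to the basis strings $x=0,\dots,d-1$, written in base $a$. Let $X$ be a string drawn according to the eigenvalues, and let $J$ be its number of leading zeros. The eigenvalue of $x$ is at most $1/(x+1)$. Hence
\[
S(\rho)\ge\mathbb E\ln(X+1)\ge(n-\mathbb EJ-1)\ln a .
\]
The number $T=\lfloor J/m\rfloor$ of leading blank blocks thus satisfies
\begin{equation}\label{eq:T}
m\ln a\;\mathbb ET\ge\ln d-S(\rho)-m\ln a .
\end{equation}

Run the block protocol independently on each complete block of $m$ cells. Conditioned on $T$, the first $T$ blocks produce independent records with law $P_\psi$. By Eq.~\eqref{eq:block}, the conditional law of the whole record then has relative entropy at least $T(\eta'm\ln a+\ln2)$ from $P_{\I/d}$.

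Removing the conditioning lowers the average relative entropy by at most $H(T)$. Comparison with the distribution $2^{-j-1}$ on $j\ge0$ shows that $H(T)\le(\mathbb ET+1)\ln2$. With Eq.~\eqref{eq:T} we obtain
\[
D(P_\rho\|P_{\I/d})\ge\eta'[\ln d-S(\rho)]-\eta'm\ln a-\ln2 .
\]

(c) Suppose first that some fixed state $\sigma$ of $\T$ has $p(\sigma)\ne q$. For small $t>0$, the operators $\sigma_\pm=\tau\pm t(\sigma-\tau)$ are also fixed states. Let $\mathcal M=\bigoplus_i\A_i$. For every state $\xi$,
\[
\Delta(\xi)=D(\xi\|\tau)-D(\mathcal M(\xi)\|\mathcal M(\tau)).
\]
The map $\bigoplus_iY_i\mapsto\sum_i\A_i^\dag(Y_i)/q_i$ is a channel, and it recovers $\sigma_\pm$ and $\tau$ from their images under $\mathcal M$. Data processing gives $\Delta(\sigma_\pm)=0$, so $\eta=1$. The equally weighted ensemble of $\sigma_\pm$ has $\bar p=q$, and therefore $G=I>0$. So $C>0$.

Suppose instead that every fixed state has $p(\sigma)=q$. The kernel of $\id-\T$ contains $\I$ and is closed under adjoints, so it is spanned by states. The linear map $Y\mapsto(\tr[\Pi_iY]-q_i\tr Y)_i$ thus vanishes on this kernel, and it factors through $\id-\T$. By Eq.~\eqref{eq:recover}, there is a constant $\kappa$ such that
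\[
D(p(\sigma)\|q)\le\sum_i\frac{(p_i(\sigma)-q_i)^2}{q_i}\le\frac\kappa2\|\sigma-\T(\sigma)\|_1^2\le\kappa\Delta(\sigma)
\]
for all $\sigma$. Hence $\eta\le\kappa/(1+\kappa)<1$. Every ensemble then satisfies
\[
I(\E)\le\sum_u\lambda_uD(p(\sigma_u)\|q)\le\eta\,G(\E).
\]
So $G(\E)\le I(\E)$ forces $I(\E)=0$, and $C=0$.
\end{proof}

\end{document}
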